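\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Kopt}{\mathrm{KL}^{\star}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ind}{\mathbb{I}}
\def\mL{{\bm L}}\def\mX{{\bm X}}\def\mW{{\bm W}}\def\mH{{\bm H}}\def\mV{{\bm V}}
\def\vw{{\bm w}}\def\va{{\bm a}}\def\vs{{\bm s}}\def\vx{{\bm x}}\def\vb{{\bm b}}
\def\vg{{\bm g}}\def\vu{{\bm u}}\def\ve{{\bm e}}\def\vone{{\bm 1}}
\def\gB{{\mathcal B}}\def\gD{{\mathcal D}}\def\gE{{\mathcal E}}

\title{The Optimal Topological Factor in PAC-Bayesian Bounds for Graph Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PAC-Bayesian margin bounds for graph convolutional networks (GCNs) multiply a norm of the weights by a factor that depends on the graph. This factor has been reduced several times, but it has not been known how small it can be. In this work we answer that question for mean-pooled ReLU networks with one-hot node features, optimizing over all priors and all posteriors. Suppose that the $n$ nodes carry distinct features, that $\mL$ is the normalized adjacency matrix, and that receptive fields have at most $q$ nodes. We prove a margin bound whose factor, at fixed depth and width, is $\frac1n\Tr(\mL^2)\,n^{-1/q}$. It decreases with the size of the graph, although nothing inside a graph is assumed independent. We then prove matching lower bounds. On every graph of bounded degree without isolated nodes, the optimal factor is $\max_k n_k^{2-1/k}/n^2$ up to constants, where $n_k$ counts the receptive fields with at least $k$ nodes. This quantity is not determined by the spectrum. On regular graphs of growing degree with a spread spectrum, the optimal factor is $\frac1n\Tr(\mL^2)$ up to $n^{o(1)}$. Finally, even the optimal PAC-Bayesian bound can be polynomially weaker than uniform convergence, and exponentially weaker when $q=2$.
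\end{abstract}

\section{Introduction}
A graph convolutional network \cite{kipf} applies the same weights at every node and, for graph classification, averages the results. One training graph therefore exercises the weights $n$ times, at places whose overlaps are fixed by the topology. A theory of generalization for such networks should say how much this is worth, and which property of the graph decides it. Norm-based bounds offer an answer of the form $\sqrt{\Theta\,\Phi(\vw)/(\gamma^2m)}$. Here $\Phi(\vw)$ measures the weights, $\gamma$ is the margin, $m$ is the number of training graphs, and $\Theta$ is a \emph{topological factor}.

Many of these bounds are PAC-Bayesian, and so they depend on a choice of prior and posterior. Yi \cite{yi} proposed to make this choice by optimization: minimize the KL divergence over anisotropic Gaussian posteriors, and read the role of the graph from the solution. We take up that program for one-hot node features and remove every restriction on the form of the prior and the posterior. The resulting optimum is a property of the graph, and we compute it for all bounded-degree graphs and for a large class of denser ones.

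\subsection{Related Works}
Garg et al.\ \cite{garg} bounded the Rademacher complexity of message-passing networks. Liao et al.\ \cite{liao} carried the perturbation analysis of Neyshabur et al.\ \cite{neyshabur} over to depth-$d$ GCNs, with a power of the maximum degree as the factor. Ju et al.\ \cite{ju} and Sun and Lin \cite{sun} replaced the degree by the spectral norm of the propagation matrix $\mL$. From a first-order sensitivity analysis, Yi \cite{yi} proposed the factor $\frac1n\|\mL^{d-1}\vone\|_2^2$ and several spectral variants, and \cite{liang} continues this approach for robust generalization. For the normalized adjacency matrix of a regular graph, the spectral norm and Yi's factor both equal one. Bounds that improve with the number of nodes are known when the nodes are sampled from a random graph model \cite{maskey,keriven}. We assume no such model.

Limits of PAC-Bayesian analysis are known in other settings. Livni and Moran \cite{livni} proved one for thresholds on the line, and Picard-Weibel et al.\ \cite{picard} quantified the prior mass that good predictors must receive. Feldman and Xiao \cite{feldman} related a similar prior-mass quantity, which governs private learning, to one-way communication complexity.

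Our proofs borrow several ideas. The upper bound combines the random subsampling argument of Katz and Trevisan \cite{kt}, inverse-probability weighting as used in graph sampling \cite{klusowski}, and multilevel Monte Carlo \cite{giles}. The lower bounds adapt the Fourier argument for Boolean hidden matching \cite{gavinsky} and its generalizations \cite{verbin,doriguello}, where the exponent $1-1/q$ already appears. For graphs of large degree we hide moment-matching distributions along chosen directions, as in \cite{dks}. The comparison with uniform convergence follows the link between smooth functions and locally decodable codes found by Bri\"et, Dvir and Gopi \cite{bdg}.

\subsection{Motivation and Contributions}
\textbf{Motivation.}
If only the norms of the node features are bounded, all nodes may carry the same feature. The GCN then equals a multilayer perceptron times the scalar $\frac1n\vone^T\mL^{d-1}\vone$, which is one on every regular graph. A bound can therefore profit from a regular topology only if it takes into account that features vary across nodes. The basic case is that of one-hot features, such as node identities, words or entities, with a learned embedding table. In this case the bounds of \cite{liao,sun} give no credit for pooling, whereas first-order sensitivity predicts a gain of order $n$. We know of no lower bound that locates the truth between the two.

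\textbf{Contributions.}
\begin{itemize}
\item \textbf{A bound that improves with the size of the graph.} Theorem \ref{thm:upper} has the usual spectrally normalized form, with a topological factor that is the product of a spectral term and a spatial term. The spatial term $n^{-1/q}$ is, to our knowledge, new.
\item \textbf{Optimality over all priors and posteriors.} Theorem \ref{thm:spatial} determines the best factor on each bounded-degree graph up to constants. Theorem \ref{thm:spectral} determines it up to $n^{o(1)}$ on regular graphs of growing degree with a spread spectrum. Both lower bounds hold at every fixed depth, already at width two.
\item \textbf{A limit of the method.} Theorem \ref{thm:uc} shows that uniform convergence needs only $\tilde O(n^{1-2/q})$ graphs in a regime where PAC-Bayesian bounds need $\Omega(n^{1-1/q})$.
\end{itemize}
Section II defines the model and the optimal KL term. Section III states the results, Section IV proves them, and Section V lists what remains open. Two general lemmas are in the Appendix.

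\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, $\ind[\cdot]$ for an indicator, and $\odot$ for the entrywise product. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. For a random vector $Z$, let $\|Z\|_{L^2}=(\E\|Z\|_2^2)^{1/2}$. The symbol $\asymp$ denotes equality up to constant factors, and $\tilde O$ hides logarithms. Densities and norms of functions on a cube $\{\pm1\}^n$ refer to the uniform measure. Such a function $\psi$ has Fourier coefficients $\hat\psi(S)=\E[\psi(\vs)\prod_{j\in S}s_j]$ and level weights $\gE_\ell(\psi)=\sum_{|S|=\ell}\hat\psi(S)^2$.

\section{Preliminaries}
Let $G$ be a simple undirected graph on $n$ nodes with adjacency matrix $\bm A$ and degree matrix $\bm D$. We use the propagation matrix of the vanilla GCN,
\[
\mL=(\bm I+\bm D)^{-1/2}(\bm I+\bm A)(\bm I+\bm D)^{-1/2}.
\]
It is symmetric and entrywise nonnegative, and $\|\mL\|_2=1$.

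Each node $v$ carries a \emph{token} $\tau(v)\in[N]$. Row $v$ of the feature matrix $\mX\in\{0,1\}^{n\times N}$ is the one-hot vector of $\tau(v)$. Thus $\|\mX\|_2^2$ is the largest number of nodes that share a token. A GCN of depth $d\ge2$ computes
\[
\mH_0=\mX,\qquad \mH_l=\phi(\mL\mH_{l-1}\mW_l)\quad(1\le l<d),\qquad f_\vw=\frac1n\vone^T\mH_{d-1}\mW_d,
\]
where $\phi$ is the ReLU. Every $\mW_l$ has at most $h$ columns. The rows of $\mW_1$ are the token embeddings, and $N$ is not counted in the width $h$.

\textbf{Receptive fields.}
Let $\gB_v$ be the set of nodes within distance $d-1$ of $v$. Then $f_\vw=\frac1n\sum_vF_v$, where the node score $F_v=(\mH_{d-1}\mW_d)_{v,:}$ uses only the rows of $\mW_1$ indexed by $T_v=\tau(\gB_v)$. Row $v$ of $\mL^{d-1}$ has support $\gB_v$ and Euclidean norm at most one, so
\begin{equation}\label{eq:row}
(\mL^{d-1}\vone)_v\le\sqrt{|\gB_v|}.
\end{equation}

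\textbf{Sensitivity vector.}
Let $\bm r$ be the vector of Euclidean row norms of $\mL\mX$, and put $\va=\mL^{d-2}\bm r$. Since $\bm r\le\mL\vone$ entrywise, we have $\va\le\mL^{d-1}\vone$ entrywise and $\|\va\|_2^2\le n$. If the tokens are distinct, then $\|\va\|_2^2\le\Tr(\mL^2)$. On a $D$-regular graph both sides equal $n/(D+1)$.

\subsection{Norm-based Bounds}
For a distribution $\gD$ of labeled inputs, $L_\gamma(f)$ is the probability that $f[y]\le\gamma+\max_{j\ne y}f[j]$. Its empirical version on $m\ge2$ independent examples is $\hat L_\gamma(f)$. Fix $\gamma\ge0$ and a prior $P$ on score functions. The PAC-Bayesian theorem \cite{mcallester,liao} states that, with probability at least $1-\delta$, every posterior $Q$ satisfies
\begin{equation}\label{eq:pb}
\E_{f\sim Q}L_\gamma(f)\le\E_{f\sim Q}\hat L_\gamma(f)+\sqrt{\frac{\KL(Q\|P)+\ln(2m/\delta)}{2(m-1)}}.
\end{equation}
The size of the weights is measured by
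\[
\Phi(\vw)=\sum_{l=1}^d\|\mW_l\|_F^2\prod_{j\ne l}\|\mW_j\|_2^2 .
\]
For the vanilla GCN, the analysis of \cite{liao,sun} gives a KL term of order $d^2h'\ln(dh')\Phi(\vw)/\gamma^2$, where $h'$ bounds the dimensions of the layers.

\subsection{The Optimal KL Term}
Fix $G$, $d$, $h$ and $N$. Take as inputs all assignments of \emph{distinct} tokens to the nodes of $G$, with labels $y\in\{\pm1\}$. Call a distribution $\gD$ \emph{$\Lambda$-separable} if some GCN with scalar output and $\Phi(\vw)\le\Lambda$ satisfies $yf_\vw\ge1$ almost surely. By homogeneity, $\Lambda$ stands for $\Phi(\vw)/\gamma^2$. Define
\begin{equation}\label{eq:opt}
\Kopt(G,\Lambda)=\inf_P\ \sup_{\Lambda\text{-separable }\gD}\ \inf\Big\{\KL(Q\|P):\ \Pr_{g\sim Q,\ (\mX,y)\sim\gD}[g(\mX)\ne y]\le\tfrac14\Big\}.
\end{equation}
Here $P$ and $Q$ are arbitrary distributions on classifiers, which need not be networks. The optimal topological factor is $\Kopt(G,\Lambda)/\Lambda$. Since $|f_\vw|^2\le\Phi(\vw)/n$ on these inputs, only $\Lambda\ge n$ is of interest. In lower bounds we always assume $N\ge n+\Lambda$, so that the norm is the binding constraint. Upper bounds hold for every $N$.

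If a valid instance of \eqref{eq:pb} certifies error at most $1/4$, its posterior is feasible in \eqref{eq:opt}. On some separable distribution this forces $m=\Omega(\Kopt(G,\Lambda))$. The same holds for margin bounds obtained by derandomizing \eqref{eq:pb}. The prior may depend on $G$, $\Lambda$ and $m$, but not on $\gD$ or on held-out data.

\section{PAC-Bayesian Generalization Bounds}
We begin with the upper bound. In it, the graph and its size may vary from one example to the next.

\begin{theorem}\label{thm:upper}
Let $q\ge2$ and $\alpha,\rho\in(0,1]$. Suppose that almost surely under $\gD$,
\[
\max_v|\gB_v|\le q,\qquad\|\va\|_2^2\le\alpha n,\qquad\|\mX\|_2^2\le\rho n .
\]
For any $\gamma>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $\vw$ satisfies
\[
L_0(f_\vw)\le\hat L_\gamma(f_\vw)+O\left(\sqrt{\frac{h\,\Theta\,\Phi(\vw)\ln m}{\gamma^2m}+\frac{\ln(m/\delta)}m}\right),
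\qquad\Theta=\alpha\rho^{1/q}+d\min\{1,h\rho\}.
\]
The implied constant is absolute.
\end{theorem}
\begin{proof}See Section \ref{sec:upper}.\end{proof}

\begin{remark}\upshape
Since $\Theta\le d+1$, the bound is never worse than those of \cite{liao,sun}, apart from the factor $\ln m$. For distinct tokens on a fixed graph we may take $\rho=1/n$ and $\alpha=\frac1n\Tr(\mL^2)\ge1/q$. The first term of $\Theta$ is then at least $2/(3n)$, so at fixed depth and width
\begin{equation}\label{eq:factor}
\Theta\asymp\frac{\Tr(\mL^2)}n\cdot n^{-1/q}.
\end{equation}
A single Gaussian perturbation already yields the spectral term. The spatial term comes from a posterior that retains most embeddings only at a very coarse precision, and estimates the pooled output from the receptive fields that it retains accurately. This estimator is used only in the proof. The guarantee is for the unmodified GCN.
\end{remark}

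For the next result, let $n_k$ be the number of nodes $v$ with $|\gB_v|\ge k$, and define
\[
\Theta(G)=\max_{k\ge2}\frac{n_k^{2-1/k}}{n^2}.
\]

\begin{theorem}\label{thm:spatial}
Let $d,h\ge2$. Let $G$ have maximum degree $D$ and no isolated node, and put $\Delta=(D+1)^{d-1}$.
\begin{enumerate}
\item[(a)] For all $\Lambda\ge n$, we have $\Kopt(G,\Lambda)\le O(h^2\Delta^5)\,\Theta(G)\Lambda$.
\item[(b)] For each $k\ge2$ there is $C=(2^k\Delta)^{O(1)}$ such that, if $n_k\ge C$ and $\Lambda\ge Cn^2/n_k$, then
\[
\Kopt(G,\Lambda)\ge\frac{n_k^{2-1/k}}{Cn^2}\,\Lambda .
\]
\end{enumerate}
Consequently, for fixed $D,d,h$ there is $C'$ such that $\Kopt(G,\Lambda)\asymp\Theta(G)\Lambda$ whenever $n\ge C'$ and $\Lambda\ge C'n^{5/4}$.
\end{theorem}
\begin{proof}See Section \ref{sec:spatial}.\end{proof}

\begin{remark}\label{rem:homog}\upshape
Let $q=\max_v|\gB_v|$ and suppose $n_q=\Omega(n)$. This holds for cycles, grids, vertex-transitive graphs and typical random regular graphs. At bounded degree, taking $k=q$ gives
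\[
\Kopt(G,\Lambda)\asymp\Lambda\,n^{-1/q}\qquad\text{for all }\Lambda\ge Cn,
\]
so \eqref{eq:factor} is optimal up to constants.

The exponent is not spectral. The four-dimensional cube and the Hoffman graph \cite{hoffman} are cospectral and $4$-regular, but their largest balls of radius two have $11$ and $12$ nodes. Disjoint unions of these two graphs have the same spectrum, the same degrees and the same vector $\mL^{d-1}\vone$. At $d=3$ their optimal factors are of order $n^{-1/11}$ and $n^{-1/12}$.

The theorem also gives $\Kopt(G,\Lambda)=n^{o(1)}\Theta(G)\Lambda$ whenever $D=n^{o(1)}$ and $\Lambda\ge n^2$. To see this, apply (b) to the smaller of the maximizing $k$ and a large constant $k_0$. This loses at most a further factor $n^{1/k_0}$.
\end{remark}

\begin{remark}\upshape
The low-rank design of \cite[Sec.~IV-A]{yi} controls sensitivity through $\|\mX\|_2\|\mL^{d-1}\vone\|_2/n$, and then relaxes $\|\mX\|_2$ to $\sqrt n$ times the largest row norm. Without this relaxation, the same argument would give a KL term $O(\Lambda/n)$ for distinct tokens. Since $\Theta(G)\ge n^{-1/2}$, no prior achieves that. With normalized upper layers, the gradient with respect to the embeddings does have squared norm $O(1/n)$. Hence the Taylor remainder discarded in \cite{yi} cannot be neglected. This does not by itself refute the relaxed statement, which we do not use.
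\end{remark}

When the degree is a power of $n$, the spectral term in \eqref{eq:factor} is the one that matters. Order the eigenvalues of $\mL$ so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. Call the spectrum \emph{$\beta$-spread} if $\sum_{i>\beta n}\lambda_i^2\ge\beta\sum_i\lambda_i^2$.

\begin{theorem}\label{thm:spectral}
Fix $d,h\ge2$ and $\beta,\varepsilon\in(0,1)$. There is $C$ with the following property. Let $G$ be $D$-regular with $C\le D\le n^{1-\varepsilon}$ and a $\beta$-spread spectrum. Then for all $\Lambda\ge Dn^{1+\varepsilon}$,
\[
n^{-\varepsilon}\,\frac{\Tr(\mL^2)}n\,\Lambda\ \le\ \Kopt(G,\Lambda)\ \le\ C\,\frac{\Tr(\mL^2)}n\,\Lambda .
\]
\end{theorem}
\begin{proof}See Section \ref{sec:spectral}.\end{proof}

\begin{remark}\upshape
If all nontrivial adjacency eigenvalues are $O(\sqrt D)$, then $\sum_{i\le\beta n}\lambda_i^2\le1+O(\beta n/D)$, so the spectrum is spread for a small constant $\beta$. This covers non-bipartite Ramanujan graphs and, with high probability, random regular graphs \cite{cook,tikhomirov}. For random $D$-regular graphs, Theorems \ref{thm:spatial} and \ref{thm:spectral} thus show that \eqref{eq:factor} is optimal up to $n^{o(1)}$ throughout $3\le D\le n^{1-\varepsilon}$.
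\end{remark}

The last result compares the optimum with what is true of the networks themselves.

\begin{theorem}\label{thm:uc}
Fix $q\ge2$, $d$, $h$ and $c_0\ge1$. Let $\gD$ be any distribution with labels $\pm1$ on $n$-node graphs with $\max_v|\gB_v|\le q$ and distinct tokens from a vocabulary of size $N\le c_0n$. With probability at least $1-\delta$, every scalar GCN with $\Phi(\vw)\le c_0n$ satisfies
\[
\Pr_{\gD}[yf_\vw\le0]\le\widehat{\Pr}[yf_\vw<1]+O\left(\sqrt{\frac{n^{1-2/q}\ln n\,\ln^2m+\ln(1/\delta)}m}\right),
\]
where $\widehat{\Pr}$ is the empirical frequency. The implied constant depends on $q,d,h,c_0$.
\end{theorem}
\begin{proof}See Section \ref{sec:uc}.\end{proof}

\begin{remark}\upshape
Take a graph as in Remark \ref{rem:homog} and a large constant $c_0$. Uniform convergence certifies every separating network after $\tilde O(n^{1-2/q})$ examples, while every fixed prior needs $\Omega(n^{1-1/q})$. On a cycle with $d=2$, these numbers are $\tilde O(n^{1/3})$ and $\Omega(n^{2/3})$. On a perfect matching they are $(\ln n)^{O(1)}$ and $\Omega(\sqrt n)$. Unlike Theorem \ref{thm:upper}, this bound requires a fixed normalized margin, and its constant can be very large.
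\end{remark}

\section{Proofs}
By positive homogeneity we may rescale the layers, without changing $f_\vw$ or $\Phi(\vw)$, so that $\|\mW_l\|_2=1$ for $l\ge2$. A network with a zero layer is represented by $\mW_1=\bm0$. The upper bounds use this normalization, under which
\[
\Phi(\vw)=\|\mW_1\|_F^2+\|\mW_1\|_2^2\sum_{l\ge2}\|\mW_l\|_F^2 .
\]
Each posterior below is the law of a random record from which a score can be computed on every input. Passing from records to score functions can only decrease the KL divergence.

\subsection{Multiscale Designs and Proof of Theorem \ref{thm:upper}}\label{sec:upper}

\subsubsection{Perturbation of the upper layers}
Fix $\epsilon>0$ and put $R^2=\min\{1,h\rho\}\|\mW_1\|_2^2$. We have $\|\mX\|_F^2=n$, $\|\mX\|_2^2\le\rho n$ and $\|\mW_1\|_F^2\le h\|\mW_1\|_2^2$. Hence $\|\mX\mW_1\|_F^2\le nR^2$ and $\|f_\vw\|_2\le R$.

If $R\le\epsilon$, set $i=0$ and $\tilde\mW_l=\bm0$ for $l\ge2$. Otherwise set $i=\lceil R^2/\epsilon^2\rceil$, and obtain $\tilde\mW_l$ by adding independent Gaussians of variance $\varsigma^2=1/(edhi)$ to the entries of $\mW_l$. The prior draws $i\ge0$ with probability $2^{-i-1}$ and then proceeds in the same way with $\mW_l$ replaced by $\bm0$. Since $i\le2R^2/\epsilon^2$, the divergence is at most
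\begin{equation}\label{eq:klup}
(i+1)\ln2+\frac{edhi}2\sum_{l\ge2}\|\mW_l\|_F^2\le1+4dh\min\{1,h\rho\}\frac{\Phi(\vw)}{\epsilon^2}.
\end{equation}

Let $\tilde F_v(\mV)$ be the score of node $v$ with embedding table $\mV$ and upper layers $\tilde\mW_l$. We claim that
\begin{equation}\label{eq:errup}
\Big\|\frac1n\sum_v\tilde F_v(\mW_1)-f_\vw\Big\|_{L^2}\le\epsilon .
\end{equation}
This is clear if $i=0$. If $i\ge1$, every fixed row vector $\bm z$ satisfies
\begin{equation}\label{eq:growth}
\E\|\bm z\tilde\mW_l\|_2^2\le(1+\varsigma^2h)\|\bm z\|_2^2\le(1+1/d)\|\bm z\|_2^2 .
\end{equation}
So each perturbed hidden matrix has expected squared Frobenius norm at most $enR^2$. The fresh noise in a layer has conditional mean zero. It therefore adds at most $\varsigma^2h\cdot enR^2$ to the expected squared Frobenius error, and $\mL$, $\mW_l$ and $\phi$ do not increase that error. Summing over the layers and pooling gives squared error at most $edh\varsigma^2R^2\le\epsilon^2$, which is \eqref{eq:errup}.

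Next let $\mV,\mV'$ be independent of the $\tilde\mW_l$, and let $\mV-\mV'$ have independent $\mathcal N(0,\sigma^2)$ entries. Row $u$ of $\mL\mX(\mV-\mV')$ has $L^2$ norm at most $\sigma\sqrt h\,r_u$. Apply \eqref{eq:growth} and the triangle inequality at each node of each later layer. Since $\mL$ is nonnegative, this gives
\begin{equation}\label{eq:lip}
\|\tilde F_v(\mV)-\tilde F_v(\mV')\|_{L^2}\le\sqrt{eh}\,\sigma a_v .
\end{equation}

\subsubsection{Prior and posterior for the embeddings}
Fix $p\in(0,1]$ and $\sigma>0$. Let $J=\lfloor\log_3(1/p)\rfloor$, and for $0\le j\le J$ put
\[
p_j=3^{j-J},\qquad\sigma_j=2^j\sigma .
\]
Thus $p\le p_0<3p$ and $p_J=1$. Give each token an independent uniform number in $[0,1]$, and let $S_j$ be the set of tokens whose number is at most $p_j$. These sets are nested. Independently for each $j$, let $\mV_j$ be $\mW_1$ plus a matrix of independent $\mathcal N(0,\sigma_j^2)$ entries.

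The record consists of the sets $S_j$ and, for each $j$, the rows of $\mV_j$ indexed by $S_j$. The prior is its law when $\mW_1=\bm0$. The sets have the same law under the prior and the posterior, so the divergence is
\begin{equation}\label{eq:klemb}
\sum_{j=0}^J\frac{p_j\|\mW_1\|_F^2}{2\sigma_j^2}\le\frac{6p\|\mW_1\|_F^2}{\sigma^2}.
\end{equation}

\subsubsection{Perturbation bound}
Put $\omega_{jv}=p_j^{-|T_v|}\ind[T_v\subseteq S_j]$ and $Z_{jv}=\tilde F_v(\mV_j)-\tilde F_v(\mV_{j+1})$. For a set $U$ of nodes, define
\[
\hat f_U=\frac1n\sum_{v\in U}\Big(\tilde F_v(\mV_J)+\sum_{j<J}\omega_{jv}Z_{jv}\Big).
\]
This can be computed from the records, because $S_j\subseteq S_{j+1}$ and $S_J=[N]$.

Let $\nu=\|\mX\|_2^2$ and $k\ge2$. Suppose that $|\gB_v|\le k$ for $v\in U$, that $|\gB_v|\le q$ for all $v$, and that
\begin{equation}\label{eq:cond}
p=1\qquad\text{or}\qquad p^k|U|\ge\nu q .
\end{equation}
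Write $\va_U$ for the restriction of $\va$ to $U$. We show that
\begin{equation}\label{eq:erremb}
\Big\|\hat f_U-\frac1n\sum_{v\in U}\tilde F_v(\mW_1)\Big\|_{L^2}\le\frac{13\,\sigma\sqrt{h|U|}\,\|\va_U\|_2}n .
\end{equation}

By telescoping, the difference on the left is
\[
\frac1n\sum_{v\in U}\big(\tilde F_v(\mV_0)-\tilde F_v(\mW_1)\big)+\sum_{j<J}\frac1n\sum_{v\in U}(\omega_{jv}-1)Z_{jv}.
\]
By \eqref{eq:lip} and Cauchy--Schwarz, the first sum has $L^2$ norm at most $E_0=\sigma\sqrt{eh|U|}\,\|\va_U\|_2/n$. If $p=1$, there are no other terms.

Otherwise fix $j<J$. The weights $\omega_{jv}$ have mean one and are independent of the $Z_{jv}$. By convexity of $x\mapsto p_j^{-x}$, for $u,v\in U$,
\[
0\le\operatorname{Cov}(\omega_{ju},\omega_{jv})=p_j^{-|T_u\cap T_v|}-1\le\frac{|T_u\cap T_v|}k\,p_j^{-k}.
\]
A token occupies at most $\nu$ nodes, and a node lies in at most $q$ receptive fields. Hence $\sum_v|T_u\cap T_v|\le k\nu q$. The covariance matrix therefore has row sums, and so spectral norm, at most
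\[
\nu q\,p_j^{-k}\le3^{-jk}|U|\le9^{-j}|U| .
\]
By \eqref{eq:lip}, $\|Z_{jv}\|_{L^2}\le\sqrt{5eh}\,2^j\sigma a_v$. Thus level $j$ has $L^2$ norm at most $\sqrt5\,(2/3)^jE_0$. The total is at most $(1+3\sqrt5)E_0$, which proves \eqref{eq:erremb}.

\subsubsection{Generalization bound}
Let $U$ be the whole node set. Take $k=q$, $p=\min\{1,(\rho q)^{1/q}\}\le\frac32\rho^{1/q}$ and $\sigma=\epsilon/(13\sqrt{h\alpha})$. These choices do not depend on $\vw$ or on the sample, and \eqref{eq:cond} holds almost surely. Combining \eqref{eq:klup}, \eqref{eq:errup}, \eqref{eq:klemb} and \eqref{eq:erremb}, we obtain a random score $\hat f$ with
\begin{equation}\label{eq:onecopy}
\|\hat f-f_\vw\|_{L^2}\le2\epsilon\ \text{ on every admissible input},\qquad\KL\le1+O\big(h\Theta\Phi(\vw)/\epsilon^2\big).
\end{equation}

Set $\epsilon=\gamma/16$. Then $\|\hat f-f_\vw\|_2>\gamma/4$ with probability at most $1/4$. Let $\bar f$ be the coordinatewise median of $2\lceil4\ln m\rceil+1$ independent copies. By Hoeffding's inequality, on each input $\|\bar f-f_\vw\|_\infty\le\gamma/4$ with probability at least $1-1/m$. It follows that
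\[
L_0(f_\vw)\le\E L_{\gamma/2}(\bar f)+\frac1m,\qquad\E\hat L_{\gamma/2}(\bar f)\le\hat L_\gamma(f_\vw)+\frac1m .
\]
The copies multiply the divergence by $O(\ln m)$. Applying \eqref{eq:pb} at margin $\gamma/2$ proves the theorem. \hfill$\square$

\subsection{Spatial Designs and Proof of Theorem \ref{thm:spatial}}\label{sec:spatial}
Every receptive field has between $2$ and $\Delta$ nodes, and $d\le\Delta$. In particular $n_2=n$ and $\Theta(G)\ge n^{-1/2}$. A maximizing $k$ thus satisfies $k\le\Delta$ and $n_k\ge n^{3/4}$. So the last assertion of the theorem follows from (a) and (b).

\subsubsection{Upper bound}
Perturb the upper layers with $\epsilon=1/4$ and $\rho=1/n$. By \eqref{eq:klup}, this costs $O(dh^2\Lambda/n)$.

For each nonempty set $U_k=\{v:|\gB_v|=k\}$, draw an independent record of the embeddings with
\[
p=\min\{1,(\Delta/|U_k|)^{1/k}\},\qquad\sigma=\frac n{52\,\Delta\sqrt{h\Delta}\,|U_k|}.
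\]
By \eqref{eq:row}, $a_v\le\sqrt\Delta$. Hence \eqref{eq:erremb}, with $q=\Delta$, bounds the error of $\hat f_{U_k}$ by $1/(4\Delta)$. By \eqref{eq:klemb}, the record costs $O(h\Delta^4\Lambda|U_k|^{2-1/k}/n^2)$, which is $O(h\Delta^4\Theta(G)\Lambda)$.

There are at most $\Delta$ such sets, so $\sum_k\hat f_{U_k}$ is within $1/2$ of $f_\vw$ in $L^2$. When $yf_\vw\ge1$, its sign is wrong with probability at most $1/4$. Adding the costs proves (a).

\subsubsection{A local test}
We turn to (b). Below, $C,C_1$ denote quantities of size $(2^k\Delta)^{O(1)}$.

A ball of radius $4(d-1)$ has at most $\Delta^4$ nodes. We can therefore choose at least $n_k/\Delta^4$ \emph{centers} $c$ with $|\gB_c|\ge k$, at pairwise distances greater than $4(d-1)$. For each center, mark $k$ distinct nodes $c_1,\dots,c_k\in\gB_c$. No receptive field contains marked nodes of two different centers.

Fix a center and put $\mu_{cj}(v)=(\mL^{d-1})_{v,c_j}$. Nonzero entries of $\mL$ are at least $1/(D+1)$, so $\mu_{cj}(v)\in\{0\}\cup[1/\Delta,1]$. Call $v$ \emph{full} for $c$ if all $k$ of these numbers are positive. The center itself is full. Let
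\[
R_c=\max_{v\text{ full for }c}\frac{\sum_j\mu_{cj}(v)}{\mu_{c1}(v)}\in[1,k\Delta].
\]
The interval $[R_c-\frac1\Delta,\,R_c-\frac1{2\Delta}]$ contains a multiple $\zeta$ of $\frac1{2\Delta}$, and at most $2k\Delta^2$ multiples can arise. Keep only $t\ge n_k/(2k\Delta^6)$ centers that share one value of $\zeta$.

For signs $\vs=(s_{cj})\in\{\pm1\}^{kt}$, define
\[
Y_c(\vs)=\sum_v\phi\Big(\sum_j\mu_{cj}(v)\,\ind[s_{cj}=1]-\zeta\mu_{c1}(v)\Big)\in[0,k\Delta].
\]
For $y=\pm1$, let $\E_y$ be expectation under the density
\[
\tilde\pi_y(\vs)=\prod_c\Big(1+y\prod_js_{cj}\Big).
\]
Under it the centers are independent, and the signs of each center are uniform subject to having product $y$.

Any $k-1$ signs of a center are uniform. Hence a node that is not full contributes equally to $\E_+Y_c$ and $\E_-Y_c$. At a full node, if some $s_{cj}=-1$, the argument of $\phi$ is at most $(R_c-\zeta)\mu_{c1}(v)-1/\Delta\le0$. If all $k$ signs are $1$, the node attaining $R_c$ contributes at least $1/(2\Delta^2)$. This event has probability $2^{1-k}$ for $y=1$ and $0$ for $y=-1$. Therefore
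\[
\E_+Y_c-\E_-Y_c\ge2^{-k}\Delta^{-2}=:4\eta .
\]
Let $\bar Y$ be the midpoint of the two means of $\sum_cY_c$. Since $n_k\ge C$, we may assume $t\ge40k^2\Delta^2/\eta^2$. By Chebyshev's inequality, the event
\begin{equation}\label{eq:good}
y\Big(\sum_cY_c-\bar Y\Big)\ge\eta t
\end{equation}
has probability at least $39/40$ under $\tilde\pi_y$. Let $\pi_y$ be $\tilde\pi_y$ conditioned on it, so that $\|\pi_y-\tilde\pi_y\|_1\le1/20$. The only nonzero level weights of $\tilde\pi_y$ are $\gE_{jk}=\binom tj\le(et/j)^j$. Thus Lemma \ref{lem:hidden} applies with $n_0=kt$.

\subsubsection{Lower bound}
In Lemma \ref{lem:hidden}, a vector $\vx\in\{\pm1\}^M$ is hidden, and an example consists of an injection $I$ and the signs $\vb=\vs\odot\vx_I$. We turn it into an input on $G$ by a rule that does not involve $\vx$.

Use $4M$ tokens $(i,b,o)\in[M]\times\{\pm1\}\times\{0,1\}$ and $n$ blank tokens. The marked node $c_j$ receives $(I(c,j),\,b_{cj},\,\ind[j=1])$, and every other node receives its own blank token. All these tokens are distinct.

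Given $\vx$, embed $(i,b,o)$ as $(\ind[bx_i=1],\,o)\in\R^2$, and embed blank tokens as zero. Let the layers $2,\dots,d-2$ have identity weights, and set
\[
\mW_{d-1}=\begin{pmatrix}1&0\\-\zeta&1\end{pmatrix},\qquad
\mW_d=\frac n{\eta t}\begin{pmatrix}1\\-\bar Y/\bar\mu\end{pmatrix},\qquad
\bar\mu=\sum_c\sum_v\mu_{c1}(v)\ge\frac t\Delta .
\]
When $d=2$, the first layer is instead the product of the embedding table and this $2\times2$ matrix. The embeddings are nonnegative, so the ReLUs before layer $d-1$ act as the identity. The two columns of $\mH_{d-1}$ sum to $\sum_cY_c(\vs)$ and $\bar\mu$. Hence $f_\vw=(\sum_cY_c-\bar Y)/(\eta t)$, and \eqref{eq:good} gives $yf_\vw\ge1$.

Every layer has rank at most two, so $\Phi(\vw)\le2d\prod_l\|\mW_l\|_2^2\le C_1Mn^2/t^2$, where we take $C_1\ge4$. Choose $M=\lfloor\Lambda t^2/(C_1n^2)\rfloor$. Then every resulting distribution is $\Lambda$-separable, and at most $n+\Lambda$ tokens are used. The hypothesis $\Lambda\ge Cn^2/n_k$ ensures $M\ge750kt$. Lemma \ref{lem:hidden} yields
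\[
\Kopt(G,\Lambda)\ge\frac{M(kt)^{-1/k}}{900}\ge\frac{n_k^{2-1/k}}{Cn^2}\,\Lambda .
\]
This proves (b). \hfill$\square$

\subsection{Spectral Designs and Proof of Theorem \ref{thm:spectral}}\label{sec:spectral}
Recall that $\frac1n\Tr(\mL^2)=1/(D+1)$. The upper bound follows from \eqref{eq:onecopy} with $\alpha=1/(D+1)$, $\rho=1/n$ and $\epsilon=1/4$.

For the lower bound, there are now too few disjoint receptive fields, and we use orthogonal directions in their place. Fix an even $k\ge\max\{4,2/\varepsilon\}$. Constants in this subsection depend only on $k,\beta,\varepsilon,d$. We may assume that $D$, and hence $n$, is large.

\subsubsection{Directions}
Put $\theta=(D+1)^{-1/2}$ and $\vu_v=\mL_{v,:}/\theta$. This unit vector has entries $\theta$ on the closed neighborhood of $v$ and zero elsewhere. For every subspace $E$ of dimension at most $\beta n$, the Eckart--Young theorem gives
\[
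\sum_v\operatorname{dist}(\vu_v,E)^2\ge\theta^{-2}\sum_{i>\beta n}\lambda_i^2\ge\beta n .
\]
Repeatedly choose a vector $\vu_v$ at squared distance at least $\beta$ from the span of those already chosen, and normalize its residual. This produces orthonormal vectors $\ve_1,\dots,\ve_t$, with $t=\lfloor\beta n/k\rfloor$, such that
\begin{equation}\label{eq:align}
\frac1n\sum_v\sum_{i\le t}\langle\vu_v,\ve_i\rangle^k\ge\frac tn\,\beta^{k/2}=\Omega(1).
\end{equation}
Complete them to an orthonormal basis of $\R^n$.

\subsubsection{Two distributions of signs}
Choose an even function $\chi$ with $|\chi|\le\frac12$ that is orthogonal, under the standard Gaussian measure, to all polynomials of degree less than $k$, and that has inner product $\kappa>0$ with $x^k$. For example, let $\chi$ times the Gaussian density be a small multiple of the $k$th Legendre polynomial on $[-1,1]$, and zero outside.

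Let $\xi_1,\dots,\xi_n$ be independent. For $i\le t$, let $\xi_i$ have density $1+\chi$ relative to the Gaussian measure, and let the others be standard Gaussian. Put $\vg=\sum_i\xi_i\ve_i$. By symmetry, $\E e^{x\xi_i}\le1+\frac32(e^{x^2/2}-1)\le e^{x^2}$. Hence
\begin{equation}\label{eq:subg}
\E e^{\langle\bm z,\vg\rangle}\le e^{\|\bm z\|_2^2}\qquad\text{for all }\bm z\in\R^n.
\end{equation}

Let $A=(k+2)\ln n$. Given $\vg$, draw independent signs $s_u$ whose means are the numbers $g_u/A$ clipped to $[-1,1]$. Let $\pi_+$ be the density of $\vs$, and let $\pi_-=1$. We compare $\pi_+$ with the unclipped function
\[
\tilde\pi(\vs)=\E\prod_u(1+s_ug_u/A).
\]
Clipping changes $g_u/A$ by at most $\delta_u=e^{-A}(e^{g_u}+e^{-g_u})$. Expanding the products and using \eqref{eq:subg},
\begin{equation}\label{eq:clip}
\|\pi_+-\tilde\pi\|_1\le\E\prod_u(1+\delta_u)-1\le(1+2e^{1-A})^n-1=O(n^{-k-1}).
\end{equation}
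By \eqref{eq:subg} and a union bound, the probability of any clipping is also $O(n^{-k-1})$.

The Fourier coefficient of $\tilde\pi$ at $S$ is $A^{-|S|}\E\prod_{u\in S}g_u$. The multilinear monomials of degree $\ell$ are orthonormal elements of the degree-$\ell$ Hermite subspace. By Bessel's inequality, $\gE_\ell(\tilde\pi)\le w_\ell$, where $w_\ell$ is the squared norm of the degree-$\ell$ Hermite component of the density $\prod_{i\le t}(1+\chi(\xi_i))$ of $\vg$. The Hermite subspaces are rotation invariant, so we may compute $w_\ell$ in the coordinates $\xi_i$. Since $\chi$ has no component below degree $k$, we get $w_\ell=0$ for $0<\ell<k$, and
\[
\sum_\ell w_\ell x^\ell\le(1+x^k)^t\le e^{nx^k/k}\qquad(0\le x\le1).
\]
Taking $x=(\ell/n)^{1/k}$ gives $\gE_\ell(\tilde\pi)\le(en/\ell)^{\ell/k}$ for $\ell\le n$. So $\tilde\pi$ satisfies condition \eqref{eq:levels} of Lemma \ref{lem:hidden} with $n_0=n$, as does the constant function $1$.

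\subsubsection{A gap in the $k$th moment}
Let $z_v=\langle\vu_v,\vs\rangle$, and expand $z_v^k$ over $k$-tuples from the closed neighborhood of $v$. A tuple with a repeated node gives a character of degree less than $k$. Such a character has the same integral against $\tilde\pi$ and against $1$. For distinct $u_1,\dots,u_k$, expand $g_{u_1}\cdots g_{u_k}$ in the variables $\xi_i$. Its mean would be zero if they were all Gaussian, and only the monomials $\xi_i^k$ with $i\le t$ have a different mean. Therefore
\[
\E\big[(\tilde\pi-1)z_v^k\big]=\kappa A^{-k}\sum_{i\le t}\theta^k\sum_{u_1,\dots,u_k\text{ distinct}}\ve_i(u_1)\cdots\ve_i(u_k).
\]

Put $P_{ij}=\theta^j\sum_u\ve_i(u)^j$, the sum being over the closed neighborhood of $v$. By inclusion--exclusion, the $i$th summand is $P_{i1}^k$ plus a linear combination, with coefficients depending only on $k$, of other products $P_{ij_1}P_{ij_2}\cdots$ with $j_1+j_2+\dots=k$. Here $P_{i1}=\langle\vu_v,\ve_i\rangle$, and
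\[
\sum_iP_{i1}^2\le1,\qquad\sum_iP_{i2}\le1,\qquad P_{i2}\le\theta^2,\qquad|P_{ij}|\le\theta P_{i2}\quad(j\ge3).
\]
Each of the other products contains a factor with $j\ge3$, contains $P_{i2}^2$, or equals $P_{i2}P_{i1}^{k-2}$. Since $k\ge4$, in each case its absolute values sum over $i$ to at most $\theta$.

Write $\E_\pm$ for expectation under $\pi_\pm$. For large $D$, the error $O(\theta)$ is less than half of \eqref{eq:align}. Using \eqref{eq:clip} and $|z_v|\le\sqrt n$, we conclude that
\begin{equation}\label{eq:moment}
\frac1n\sum_v\big(\E_+z_v^k-\E_-z_v^k\big)=\Omega\big((\ln n)^{-k}\big).
\end{equation}

\subsubsection{A single ReLU detects the gap}
We have $\E_\pm z_v^{2k}=O(1)$. Under $\pi_-$ this is Khintchine's inequality. Under $\pi_+$, when nothing is clipped, $z_v$ is $\langle\vu_v,\vg\rangle/A$ plus a conditionally sub-Gaussian sum with constant parameter. The first term is controlled by \eqref{eq:subg}. The clipping event contributes $O(n^{-k-1})\cdot n^k$.

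For $\zeta\ge0$, put $Y_\zeta(\vs)=\frac1n\sum_v\phi(z_v-\zeta)$. We use the identity
\[
z^k=k(k-1)\int_0^\infty\zeta^{k-2}\big(\phi(z-\zeta)+\phi(-z-\zeta)\big)\,d\zeta .
\]
The part of the right side with $\zeta>T$ is nonnegative and at most $z^{2k}/T^k$. Take $T$ to be a large constant times $\ln n$. This part then accounts for at most half of \eqref{eq:moment}. Both densities are invariant under $\vs\mapsto-\vs$. Hence some $\zeta\in[0,T]$ satisfies
\[
\E_+Y_\zeta-\E_-Y_\zeta\ge4\eta,\qquad\eta=\Omega\big((\ln n)^{-2k}\big).
\]

Flipping one sign changes $Y_\zeta$ by at most $2/(\theta n)$. By the Efron--Stein inequality, its variance under any product law is at most $(D+1)/n$. This covers $\pi_-$, and also the law of $\vs$ given $\vg$. As a function of $\vg$, the conditional mean has partial derivatives at most $1/(\theta n)$ in absolute value. Each $\xi_i$ has density in $[\frac12,\frac32]$ relative to the Gaussian, so it satisfies a Poincar\'e inequality with constant $3$. By tensorization, so does $\vg$. The variance of $Y_\zeta$ under $\pi_+$ is therefore at most $4(D+1)/n=o(\eta^2)$.

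Let $\bar Y$ be the midpoint of the two means, so that $0\le\bar Y=O(1)$. Under $\pi_y$, the event $y(Y_\zeta-\bar Y)\ge\eta$ has probability $1-o(1)$. Condition $\pi_y$ on this event. By \eqref{eq:clip}, the conditioned densities satisfy the hypotheses of Lemma \ref{lem:hidden}.

\subsubsection{Lower bound}
Use $2M$ tokens $(i,b)\in[M]\times\{\pm1\}$. Encode an example $(I,\vb)$ by giving node $u$ the token $(I(u),b_u)$. Given $\vx$, embed $(i,b)$ as $(bx_i/\theta-\zeta,\ \bar Y)$. Since $\mL\vone=\vone$, row $v$ of $\mH_1$ is $(\phi(z_v-\zeta),\ \bar Y)$.

Give the remaining convolutional layers identity weights. They preserve column means, because $\mH_1$ is nonnegative and $\mL$ is doubly stochastic. With $\mW_d=(1,-1)^T/\eta$, the output is $(Y_\zeta-\bar Y)/\eta$, which has margin at least one. Moreover,
\[
\Phi(\vw)\le C_1M(D+1)(\ln n)^{4k+2}
\]
for a constant $C_1\ge1$. Take the largest integer $M$ for which the right side is at most $\Lambda$. Then $2M\le\Lambda$, and $M\ge750n$ because $\Lambda\ge Dn^{1+\varepsilon}$. Since $1/k\le\varepsilon/2$, Lemma \ref{lem:hidden} gives, for large $n$,
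\[
\Kopt(G,\Lambda)\ge\frac{Mn^{-1/k}}{900}\ge\frac{n^{-\varepsilon}\Lambda}{D+1}.
\]
This completes the proof. \hfill$\square$

\subsection{Uniform Convergence and Proof of Theorem \ref{thm:uc}}\label{sec:uc}
Inputs $1,\dots,r$ are \emph{$\epsilon$-shattered} if there are thresholds $t_i$ such that each $\bm y\in\{\pm1\}^r$ admits a network in the class whose outputs $f_i$ satisfy $y_i(f_i-t_i)\ge\epsilon$. Suppose that no more than $r$ inputs can be $\frac1{32}$-shattered. Bartlett's margin theorem \cite[Thm.~2]{bartlett}, at margin $\frac12$, then bounds the gap in Theorem \ref{thm:uc} by $O(\sqrt{(r\ln^2m+\ln(1/\delta))/m})$. It therefore suffices to show that $r=O(n^{1-2/q}\ln n)$ for $\epsilon=\frac1{32}$. Constants below depend on $q,d,h,c_0$.

\subsubsection{Discretization}
After normalization, $\|\mW_1\|_F^2\le c_0n$ and $|f_\vw|\le\sqrt{c_0}$. The tokens are distinct. So by \eqref{eq:row} and the symmetry of $\mL$, changing one row of $\mW_1$ by a vector $\bm z$ changes the output by at most $\sqrt q\,\|\bm z\|_2/n$.

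Set to zero all rows of norm greater than $T$. Their norms sum to at most $c_0n/T$, so for a large constant $T$ the output changes by at most $\epsilon/4$. Next round the remaining rows to a finite net of the ball of radius $T$, and round the upper layers to a finite net of the unit spectral ball. Nets of constant size make the further error at most $\epsilon/4$ on every input.

Attach to each token a string of $b=O(1)$ signs that records its rounded row and the rounded upper layers. On a given input, the rounded score of node $v$ is a bounded function of the strings of the at most $q$ tokens in $T_v$. Extend this function by zero to tuples of strings that do not arise.

\subsubsection{A locally decodable code}
Suppose $r$ inputs are $\epsilon$-shattered. Encode $\bm y\in\{\pm1\}^r$ as follows. Take its network, round it, and list all $2^b$ parities of the string of each token. The codeword has length $2^bN=O(n)$.

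In the Fourier expansion of a rounded node score, each character is a product of at most $q$ codeword entries. To decode $y_i$, choose a uniform node of the $i$th input and a uniform character of its expansion, and read those entries. Multiplying their product by the Fourier coefficient and by the number of characters gives a bounded unbiased estimate of the rounded output. Subtract $t_i$, which is also bounded, and return a random sign whose mean is a small constant times the result.

This decoder returns $y_i$ with probability $\frac12+\Omega(1)$ for every $\bm y$. It reads each position with probability at most $q/n$. Lemma \ref{lem:ldc} gives $r=O(n^{1-2/q}\ln n)$. \hfill$\square$

\section{Conclusion}
For GCNs with distinct one-hot features, we have determined how much a PAC-Bayesian bound can gain from the graph in two regimes. On sparse graphs the gain is fixed by the sizes of the receptive fields, which appear in the exponent of $n$. On regular graphs of growing degree with a spread spectrum, it is fixed by $\Tr(\mL^2)$. The spatial gain is small when receptive fields are large, and no other prior or posterior improves its exponent.

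Several questions remain. We have not determined the optimal factor for graphs of polynomial degree that are irregular or have a concentrated spectrum. We have not optimized the dependence on width and depth, or treated dense features. Our lower bounds also leave open whether data-dependent priors can reach the rate of Theorem \ref{thm:uc}.

\section{Appendix}
\subsection{Useful Lemmas}
The first lemma adapts the arguments of \cite{gavinsky,verbin} to KL divergence and to general distributions of signs.

\begin{lemma}\label{lem:hidden}
Let $2\le k\le n_0$ and $M\ge750n_0$. Let $\pi_+,\pi_-$ be probability densities on $\{\pm1\}^{n_0}$. Suppose that each $\pi_y$ is within $1/20$ in $L^1$ of a real function $\tilde\pi_y$ of mean one with
\begin{equation}\label{eq:levels}
\gE_\ell(\tilde\pi_y)=0\quad(0<\ell<k),\qquad\gE_\ell(\tilde\pi_y)\le(en_0/\ell)^{\ell/k}\quad(k\le\ell\le n_0).
\end{equation}
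For $\vx\in\{\pm1\}^M$, define $\gD_\vx$ as follows. Draw a uniform label $y$, then $\vs\sim\pi_y$, and independently a uniform injection $I:[n_0]\to[M]$. The input is $(I,\vb)$, where $\vb=\vs\odot\vx_I$ and $\vx_I=(x_{I(j)})_j$.

Then for every prior $P$ on classifiers there is an $\vx$ such that every $Q$ with error at most $1/4$ on $\gD_\vx$ satisfies $\KL(Q\|P)\ge Mn_0^{-1/k}/900$.
\end{lemma}
\begin{proof}
Put $K=Mn_0^{-1/k}/150\ge5$. For a $\pm1$-valued classifier $g$, let $Z_g(\vx)=\E_{\gD_\vx}[y\,g(I,\vb)]$. We first show that
\begin{equation}\label{eq:rare}
\Pr_{\vx}[Z_g(\vx)\ge1/4]<e^{-K}\qquad\text{for uniform }\vx .
\end{equation}
Suppose not, and let $\varphi$ be the density of the uniform distribution on the set in \eqref{eq:rare}.

Bonami's inequality \cite[Thm.~9.21]{odonnell} states that $\|F\|_p\le(p-1)^{\ell/2}\|F\|_2$ for $p\ge2$ and $F$ of degree at most $\ell$. Apply it to the level-$\ell$ part $F$ of $\varphi$. By H\"older's inequality,
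\[
\|F\|_2^2=\E[\varphi F]\le e^{K/p}\|F\|_p\le e^{K/p}p^{\ell/2}\|F\|_2 .
\]
The choice $p=2\max\{K,\ell\}/\ell$ gives $\gE_\ell(\varphi)\le(2e\max\{K,\ell\}/\ell)^\ell$.

Let $\psi=(\tilde\pi_+-\tilde\pi_-)/2$. It has mean zero and satisfies \eqref{eq:levels}. Given $y$ and $I$, the vector $\vb$ has density $\pi_y(\vb\odot\vx_I)$. Hence, with $\vb$ now uniform,
\[
\frac14\le\E_\vx[\varphi(\vx)Z_g(\vx)]\le\frac1{20}+\E_{I,\vb}\Big|\sum_S\hat\psi(S)\,\hat\varphi(I(S))\prod_{j\in S}b_j\Big| .
\]
The set $I(S)$ is uniform among subsets of its size. By Parseval's identity and $\binom M\ell\ge(M/\ell)^\ell$, the mean square of the last sum is
\[
\sum_{\ell=k}^{n_0}\frac{\gE_\ell(\psi)\,\gE_\ell(\varphi)}{\binom M\ell}
\le\sum_{\ell=k}^{n_0}\left[\Big(\frac{en_0}\ell\Big)^{1/k}\frac{2e\max\{K,\ell\}}M\right]^\ell .
\]
For $\ell\le K$, the bracket is at most $2e^2n_0^{1/k}K/M<1/10$. For $\ell>K$, it is at most $2e^2n_0/M<1/10$. The mean square is thus at most $1/90$. This gives $\frac14\le\frac1{20}+90^{-1/2}$, which is false. So \eqref{eq:rare} holds.

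Averaging \eqref{eq:rare} over $g\sim P$, we find an $\vx$ for which the set $\mathcal G=\{g:Z_g(\vx)\ge1/4\}$ has $P(\mathcal G)\le e^{-K}$. If $Q$ has error at most $1/4$ on $\gD_\vx$, then $\E_QZ_g(\vx)\ge1/2$, and so $Q(\mathcal G)\ge1/3$. By data processing,
\[
\KL(Q\|P)\ge Q(\mathcal G)\ln\frac1{P(\mathcal G)}-\ln2\ge\frac K3-\ln2\ge\frac K6 .\qedhere
\]
\end{proof}

\begin{lemma}[\cite{kt,kdw,jm}]\label{lem:ldc}
Fix $q\ge2$ and $c,\eta>0$, and let $\mathrm{Enc}:\{\pm1\}^r\to\{\pm1\}^{n'}$. Suppose that for each $i$ some randomized nonadaptive decoder reads at most $q$ positions, reads each position with probability at most $c/n'$, and returns $y_i$ from $\mathrm{Enc}(\bm y)$ with probability at least $\frac12+\eta$ for every $\bm y$. Then $r=O((n')^{1-2/q}\ln n')$.
\end{lemma}
\begin{proof}
Such a code is a $q$-query locally decodable code with constant parameters, by \cite{kt}; see also \cite[Thm.~1.9]{bdg}. The bound on $r$ is proved in \cite{kdw} for even $q$ and in \cite[Thm.~1]{jm} for odd $q$.
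\end{proof}

\begin{thebibliography}{99}
\bibitem{kipf} T.~N. Kipf and M.~Welling, ``Semi-supervised classification with graph convolutional networks,'' in \emph{ICLR}, 2017.
\bibitem{yi} X.~Yi, ``Topology-aware PAC-Bayesian generalization analysis for graph neural networks,'' arXiv:2604.10553, 2026.
\bibitem{garg} V.~Garg, S.~Jegelka, and T.~Jaakkola, ``Generalization and representational limits of graph neural networks,'' in \emph{ICML}, 2020.
\bibitem{liao} R.~Liao, R.~Urtasun, and R.~Zemel, ``A PAC-Bayesian approach to generalization bounds for graph neural networks,'' in \emph{ICLR}, 2021.
\bibitem{neyshabur} B.~Neyshabur, S.~Bhojanapalli, and N.~Srebro, ``A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks,'' in \emph{ICLR}, 2018.
\bibitem{ju} H.~Ju, D.~Li, A.~Sharma, and H.~R. Zhang, ``Generalization in graph neural networks: Improved PAC-Bayesian bounds on graph diffusion,'' in \emph{AISTATS}, 2023.
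\bibitem{sun} T.~Sun and J.~Lin, ``PAC-Bayesian adversarially robust generalization bounds for graph neural network,'' preprint, 2024.
\bibitem{liang} Z.~Liang, X.~Yi, Q.~Wen, and S.~Jin, ``PAC-Bayesian adversarially robust generalization for message passing graph neural networks: A sensitivity analysis,'' arXiv:2606.06293, 2026.
\bibitem{maskey} S.~Maskey, R.~Levie, Y.~Lee, and G.~Kutyniok, ``Generalization analysis of message passing neural networks on large random graphs,'' in \emph{NeurIPS}, 2022.
\bibitem{keriven} N.~Keriven and Y.~Viegas, ``A theory of inductive node-level generalization from a single large graph,'' arXiv:2611.30937, 2026.
\bibitem{livni} R.~Livni and S.~Moran, ``A limitation of the PAC-Bayes framework,'' in \emph{NeurIPS}, 2020.
\bibitem{picard} A.~Picard-Weibel, E.~Clerico, R.~Moscoviz, and B.~Guedj, ``How good is PAC-Bayes at explaining generalisation?'' arXiv:2503.08231, 2025.
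\bibitem{feldman} V.~Feldman and D.~Xiao, ``Sample complexity bounds on differentially private learning via communication complexity,'' in \emph{COLT}, 2014.
\bibitem{kt} J.~Katz and L.~Trevisan, ``On the efficiency of local decoding procedures for error-correcting codes,'' in \emph{STOC}, 2000.
\bibitem{klusowski} J.~M. Klusowski and Y.~Wu, ``Counting motifs with graph sampling,'' in \emph{COLT}, 2018.
\bibitem{giles} M.~B. Giles, ``Multilevel Monte Carlo path simulation,'' \emph{Oper. Res.}, vol.~56, 2008.
\bibitem{gavinsky} D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz, and R.~de~Wolf, ``Exponential separations for one-way quantum communication complexity, with applications to cryptography,'' in \emph{STOC}, 2007.
\bibitem{verbin} E.~Verbin and W.~Yu, ``The streaming complexity of cycle counting, sorting by reversals, and other problems,'' in \emph{SODA}, 2011.
\bibitem{doriguello} J.~F. Doriguello and A.~Montanaro, ``Exponential quantum communication reductions from generalisations of the Boolean hidden matching problem,'' arXiv:2001.05553, 2020.
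\bibitem{dks} I.~Diakonikolas, D.~M. Kane, and A.~Stewart, ``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' in \emph{FOCS}, 2017.
\bibitem{bdg} J.~Bri\"et, Z.~Dvir, and S.~Gopi, ``Outlaw distributions and locally decodable codes,'' in \emph{ITCS}, 2017, arXiv:1609.06355.
\bibitem{mcallester} D.~McAllester, ``Simplified PAC-Bayesian margin bounds,'' in \emph{COLT}, 2003.
\bibitem{hoffman} A.~J. Hoffman, ``On the polynomial of a graph,'' \emph{Amer. Math. Monthly}, vol.~70, 1963.
\bibitem{cook} N.~Cook, L.~Goldstein, and T.~Johnson, ``Size biased couplings and the spectral gap for random regular graphs,'' \emph{Ann. Probab.}, vol.~46, 2018.
\bibitem{tikhomirov} K.~Tikhomirov and P.~Youssef, ``The spectral gap of dense random regular graphs,'' \emph{Ann. Probab.}, vol.~47, 2019.
\bibitem{bartlett} P.~L. Bartlett, ``The sample complexity of pattern classification with neural networks: The size of the weights is more important than the size of the network,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
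\bibitem{odonnell} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{kdw} I.~Kerenidis and R.~de~Wolf, ``Exponential lower bound for 2-query locally decodable codes via a quantum argument,'' \emph{J. Comput. Syst. Sci.}, vol.~69, 2004.
\bibitem{jm} O.~Janzer and P.~Manohar, ``A $k^{q/(q-2)}$ lower bound for odd query locally decodable codes from bipartite Kikuchi graphs,'' arXiv:2411.14276, 2024.
\end{thebibliography}

\end{document}
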